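# Is Separation the Only Way for Uniform Discrete Diffusion to Ignore Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2026) showed that the optimal predictor of a uniform diffusion model (UDM) barely reacts to its time input when the data is a finite set of well-separated sequences. We ask which other distributions share this property. We first prove an exact balance law linking time sensitivity to the posterior variance of the number of corrupted tokens. It bounds the sensitivity of every distribution from above and below, with constants independent of sequence length and vocabulary size. We then characterize time insensitivity, up to editing a vanishing fraction of the tokens. For a fixed vocabulary, it holds exactly when the data is a mixture of product distributions whose component can be decoded after corruption. Equivalently, the leave-one-out loss is flat in time. For a vocabulary that grows, however slowly, every distribution can be made insensitive. Thus separation is the only mechanism over a fixed vocabulary, while large vocabularies provide a second one that requires no memorization.

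## 1 Introduction

The optimal predictor of a masked diffusion model does not depend on diffusion time (Zheng et al., 2025). The optimal UDM predictor, or *oracle*, generally does. Hong et al. (2026) measure this dependence by the *Fisher time sensitivity*: how fast the prediction moves when the time input changes and the corrupted sequence stays fixed. They prove that it is tiny when a corrupted training sequence remains much closer to its source than to competing training sequences.

This explanation concerns an oracle that has memorized its data. Yet they also observe low sensitivity in trained networks on held-out text, which their theorem does not cover. Low sensitivity might therefore be a symptom of memorization, or it might have other causes. We ask:

> *Which data distributions have a time-insensitive oracle?*

**First, we derive an exact balance law for time sensitivity.** The sensitivity accumulated up to time $b$ is bounded by the uncertainty, at time $b$, about how many tokens were corrupted. Conversely, the oracle must be sensitive wherever cleaner context would help it detect corrupted tokens. Neither statement assumes anything about the data.

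**Second, we prove a converse to the separation theorem.** Over a fixed vocabulary, an insensitive oracle forces the data to consist, up to $o(L)$ edits, of decodable templates with independent token noise. This condition is also sufficient, and it can be read from the oracle's loss curve.

**Finally, we show that the answer reverses when the vocabulary grows.** A large vocabulary can expose corrupted tokens without revealing what they replaced. Rewriting $o(L)$ tokens creates this situation for any distribution.

All results concern the exact oracle, and all are proved in Appendix B.

## 2 Background

Related work is discussed in Appendix A.

**Notation.** Let $X\sim p$ be a sequence in $[K]^L$, where $K\ge2$ and tokens are identified with one-hot vectors. At time $t\in(0,1)$, each token is independently replaced, with probability $t$, by a uniform draw. Let $B_i$ indicate replacement at position $i$, and put $|B|=\sum_iB_i$. The corrupted sequence $Z_t$ has law $p_t$. We write

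$$
\alpha=1-t,\qquad \rho_t=K\alpha/t,\qquad q_t(x)=\alpha x+\tfrac tK\mathbf 1,\qquad
\langle f\rangle=\frac1L\sum_{i=1}^L\mathbb E f_i(Z_t).
$$

**The oracle and its loss.** The optimal plug-in predictor is the leave-one-out posterior (Gourevitch et al., 2026). We use this predictor and its squared loss:

$$
x_\star^i(z,t)=\mathbb E[X^i\mid Z_t^{-i}=z^{-i}],\qquad
R(t)=\frac1L\sum_i\mathbb E\|X^i-x_\star^i(Z_t,t)\|_2^2 .
$$

For $a<b$, one obtains $Z_b$ from $Z_a$ by replacing each token with probability $(b-a)/(1-a)$. Under this coupling $x_\star^i(Z_t,t)$ is a reverse martingale, so

$$
R(b)-R(a)=\frac1L\sum_i\mathbb E\|x_\star^i(Z_a,a)-x_\star^i(Z_b,b)\|_2^2\ge0. \tag{1}
$$

**Time sensitivity.** We average the Fisher sensitivity of Hong et al. over positions and over inputs corrupted at time $t$. We also use a smoothed version:

$$
\mathcal I_t=\Big\langle\sum_{k:\,x_{\star,k}>0}\frac{(\partial_tx_{\star,k})^2}{x_{\star,k}}\Big\rangle,
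\qquad
\mathcal S_t=\Big\langle\sum_k\frac{(\partial_tx_{\star,k})^2}{x_{\star,k}+1/\rho_t}\Big\rangle .
$$

Derivatives are taken at fixed $z$. The denominator in $\mathcal S_t$ is proportional to $q_t(x_\star)_k$, the quantity through which the predictor enters the reverse rates. By Cauchy–Schwarz,

$$
\alpha\,\langle\|\partial_tx_\star\|_1^2\rangle\le\mathcal S_t\le\mathcal I_t .
$$

## 3 A Balance Law for Time Sensitivity

A masked model knows which tokens were corrupted. A UDM has to infer this, and we relate its time sensitivity to the difficulty of that inference.

### 3.1 The Exact Identity

**Definition 1 (Detection and counting errors).** Let $\pi_i(z)=\Pr(B_i=1\mid Z_t=z)$, and set

$$
D_t=\langle\pi(1-\pi)\rangle,\qquad V_t=\frac1L\,\mathbb E\operatorname{Var}\big(|B|\,\big|\,Z_t\big).
$$

Thus $D_t$ is the error in detecting one corruption, and $V_t$ is the normalized error in counting all of them. Both are at most $t\alpha$. The response to time at the observed token is

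$$
\xi_i(z)=t\alpha^2\,\frac{\partial_tx^i_{\star,z^i}(z,t)}{q_t(x_\star^i(z,t))_{z^i}},
\qquad\text{so that}\qquad \langle\xi^2\rangle=t^2\alpha^3\mathcal S_t .
$$

**Theorem 1 (Balance law).** *For every data distribution, $V_t-D_t=-\langle\pi\xi\rangle$, and*

$$
\alpha^3\frac{d}{dt}\frac{V_t}{\alpha^2}
=t^2\alpha^3\mathcal S_t+D_t+\frac1t\big\langle\pi(1-\pi-\xi)^2\big\rangle. \tag{2}
$$

*Consequently, for every $b<1$,*

$$
\int_0^bt^2\mathcal S_t\,dt\;\le\;\frac{V_b}{(1-b)^2}\;\le\;\frac b{1-b}. \tag{3}
$$

The exact formula of Hong et al. bounds sensitivity by the variance of a match count, which can be of order $L$. Eq. (3) shows that the time-averaged smoothed sensitivity does not grow with $L$ or $K$ at all. Section 4.3 shows that the universal bound $b/(1-b)$ cannot be improved by a constant factor.

### 3.2 Counting Corruptions Is Enough

By Eq. (3), the oracle need not identify the clean sequence to be insensitive. It suffices to estimate $|B|$ with root-mean-square error $o(\sqrt L)$ at the single time $b$.

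**Proposition 1 (Insensitivity without separation).** *The following hold for every $b<1$.*

*(a) Fix sets $C_i\subset[K]$ of size $\omega K$, with $\omega<1$, and let $n_X=\#\{i:X^i\notin C_i\}$. Then*

$$
V_b\le\frac{\omega+(\mathbb E n_X+\operatorname{Var}n_X)/L}{(1-\omega)^2}.
$$

*(b) If $p$ is supported on any $N$ sequences, then*

$$
V_b\le\frac1L\sum_{m\ge1}(2m-1)\min\Big\{1,\frac{N(L/K)^m}{m!}\Big\}.
$$

Part (a) is a population statement. Data confined to a fraction $\omega\le1/2$ of the vocabulary has $V_b\le4\omega$, whatever the dependence between its tokens.

Part (b) allows duplicates and near-duplicates. At the OpenWebText sizes used by Hong et al. ($N\approx8.7\times10^6$, $L=1024$, $K=50{,}258$), it gives $V_b<0.01$ for every possible corpus. Their pointwise bound remains much smaller on the separated inputs to which it applies.

### 3.3 Detecting Corruptions from Context Requires Time

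For a lower bound, we corrupt one token at level $t$ and its context at level $s$.

**Definition 2 (Detection gain).** With $B_i$ the replacement indicator at time $t$, let

$$
D(t,s)=\frac1L\sum_i\mathbb E\operatorname{Var}(B_i\mid Z_t^i,Z_s^{-i}),\qquad
G_t=\partial_sD(t,s)\big|_{s=t}.
$$

Thus $G_t$ is the rate at which cleaner context improves the detection of a corrupted token.

**Theorem 2 (Lower bound on time sensitivity).** *For every data distribution and all $0<a<b<1$,*

$$
\int_a^bG_t\,dt\le\int_a^b\Big(\tfrac34\sqrt{\mathcal S_t}+\tfrac14\mathcal S_t\Big)dt
+\tfrac18\Big(\sqrt{\mathcal S_a}+\sqrt{\mathcal S_b}\Big). \tag{4}
$$

*Moreover, $G_t\ge (t\alpha/K)^2R'(t)\ge0$.*

In particular, if $\mathcal I_t\le\zeta\le1$ on $[a,b]$, the total detection gain there is at most $\frac54\sqrt\zeta$, for every $L$ and $K$.

> **Balance-law takeaway.** The oracle is insensitive if it can count the corrupted tokens. It is sensitive if cleaner context would help it locate them.

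## 4 Which Distributions Have a Time-Insensitive Oracle

We now consider sequences of distributions $p^{(L)}$ on $[K]^L$ as $L\to\infty$. Let $d$ be normalized Hamming distance, and let $\bar d(p,\tilde p)$ be the minimum of $\mathbb E\,d(X,\tilde X)$ over couplings. Two sequences are *equivalent* if their $\bar d$-distance tends to zero, so that they differ by $o(L)$ expected edits.

### 4.1 Over a Fixed Vocabulary, Separation Is the Only Mechanism

**Definition 3 (Template mixture).** A *template* is a list $\mu=(\mu^1,\dots,\mu^L)$ of token distributions. A *template mixture* draws a label $U$ from at most $K^L$ values and then draws the tokens $X^i\sim\mu_U^i$ independently. Its decoding error $\operatorname{err}(t)$ is the least probability of error in guessing $U$ from $Z_t$.

A separated training set is a template mixture with deterministic templates and small decoding error. Our main result says that allowing independent token noise exhausts the possibilities.

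**Theorem 3 (Characterization of time insensitivity).** *Fix $K\ge2$ and $t_\star\in(0,1]$. For any sequence $p^{(L)}$, the following are equivalent.*

1. *Some equivalent sequence has $\sup_{t\in[a,b]}\mathcal I_t\to0$ for all $0<a<b<t_\star$.*
2. *Some equivalent sequence has $\int_a^b\mathcal S_t\,dt\to0$ for all $0<a<b<t_\star$.*
3. *The loss of $p^{(L)}$ itself is flat: $R(b)-R(a)\to0$ for all $0<a<b<t_\star$.*
4. *Some equivalent sequence of template mixtures has $\operatorname{err}(b)\to0$ for all $b<t_\star$.*

The step from condition 1 to condition 3 has no analogue for masking. A masked oracle has zero time sensitivity however steep its loss curve is. Under uniform corruption with fixed $K$, any macroscopic rise in the loss forces time dependence that no small edit of the data can remove.

For example, concatenate independent copies of a fixed block whose tokens are not independent. Then $R$ is a nonconstant rational function that does not depend on the number of blocks. By Eq. (1) it is strictly increasing, so all four conditions fail for every $t_\star$.

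### 4.2 A Growing Vocabulary Removes the Obstruction

**Theorem 4 (Every distribution is nearly insensitive).** *Suppose $K=K_L\to\infty$, at any rate. Then every sequence $p^{(L)}$ is equivalent to one with*

$$
\int_0^b\mathcal I_t\,dt\to0\qquad\text{for all }b<1 .
$$

The construction stores a short hash of each token in an error-correcting suffix of length $o(L)$. The hashes expose almost every corruption, and Eq. (3) applies. They need not determine the clean tokens.

### 4.3 Why the Characterization Must Allow Edits

**Proposition 2 (A few typos create sensitivity).** *Fix $K$, and let $w\to0$ with $w\sqrt L\to\infty$. Draw $\Theta$ so that $\Theta/w\sim\operatorname{Beta}(3,3)$. Generate data by replacing each token of the constant sequence $(e_1,\dots,e_1)$ by a uniform draw, independently with probability $1-e^{-\Theta}$. Then, for each $t\in(0,1)$,*

$$
\liminf_{L\to\infty}\mathcal S_t\ge\frac{(K-1)^2}{t(K\alpha+t)^2},\qquad
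\mathcal I_t\ge\frac{\mathcal S_t}{w\rho_t}.
$$

This example has three consequences.

- It is equivalent to a single memorized sequence, so conditions 1 and 2 of Theorem 3 must allow edits.
- Its Fisher sensitivity can grow almost as fast as $\sqrt L$, so the smoothing in Eq. (3) is necessary.
- Letting $L\to\infty$ and then $K\to\infty$, Fatou's lemma bounds the integral in Eq. (3) below by $\frac b{1-b}+\log(1-b)$. This matches the universal bound as $b\to1$.

> **Structural takeaway.** Up to $o(L)$ edits, a time-insensitive oracle over a fixed vocabulary decodes a template and outputs it. Over a growing vocabulary, insensitivity places no restriction on the data.

## 5 Conclusion

We characterized the distributions whose UDM oracle ignores time. Low sensitivity implies memorization-like structure when sequences are long and the vocabulary is fixed. With a large vocabulary, it can arise at the population level because corruptions are easy to count.

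The characterization is asymptotic, and we make no claim about trained networks. In particular, a sensitive oracle does not rule out a good time-agnostic network, which may infer time from its input.

## Appendix A: Related Work

**Time dependence in diffusion models.** The closest work is Hong et al. (2026), who introduce the Fisher sensitivity and prove that separation suffices. We know of no earlier converse. Liu et al. (2025) learn the corruption probabilities $\pi_i$ as a planner, and Amin et al. (2025) connect uniform to masked diffusion by revealing corruption events. Sun et al. (2025) and Kadkhodaie et al. (2026) study when a continuous model can infer time from its input.

**Regularity in time.** For Gaussian noise, Williams et al. (2024) compare the squared time derivative of the score with the Fisher information about time through an inequality. Gao and Jiao (2026) determine the worst-case radius of analyticity in the noise scale. Integrating posterior identities over time is central to the sampling analyses of Benton et al. (2024), Chen and Wang (2026), and Wainwright (2026). Those analyses track quantities along the noisy trajectory, whereas our derivative holds the input fixed. Our proof applies the classical dissipation formula for $\chi^2$-type functionals to $\partial_tp_t$.

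**Mixtures of products.** Austin (2020) shows that measures with dual total correlation $o(L)$ are close to low-information mixtures of products. Eldan and Gross (2018) describe the components of mean-field Gibbs measures as approximate fixed points. For $t_\star<1$, Theorem 3 also covers mixtures with label entropy and dual total correlation of order $L$, such as error-correcting codes.

**Borrowed techniques.** Lemma 1 uses sequential coupling (Marton, 1986) and the blowing-up method (Ahlswede et al., 1976). Passing from list decoding and minimum distance to unique decoding appears in Pernice et al. (2025). Lemma 2 extends the argument of Hong et al. to templates. Lemma 3 uses the Lipschitz log-density argument of Polyanskiy and Wu (2016).

## Appendix B: Omitted Proofs

Since $p_t$ has full support for $0<t<1$, all functions differentiated below are smooth. Let $A_i$ average a function uniformly over its $i$-th coordinate. The corruption kernel is $\prod_i(\alpha I+tA_i)$, so

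$$
\alpha\,\partial_tp_t=\sum_i(A_i-I)p_t. \tag{5}
$$

We write $\psi(\theta)=h(\theta)+\theta\log K$, where $h$ is binary entropy.

### B.1 Proof of Theorem 1

The law of $Z_t^i$ given $Z_t^{-i}$ is $r^i=q_t(x_\star^i)$. Bayes' rule gives $\pi_i=t/(Kr^i_{z^i})=tA_ip_t/p_t$. Hence, for any function $f$,

$$
\mathbb E[\pi_i\mid Z_t^{-i}]=t,\qquad \mathbb E[\xi_i\mid Z_t^{-i}]=0,\qquad
\mathbb E[A_if]=\mathbb E[\pi_if]/t. \tag{6}
$$

**Fisher information about time.** Put $\sigma=\alpha\,\partial_t\log p_t$ and $J=\mathbb E\sigma^2$. By Eq. (5),

$$
\sigma=\frac1t\sum_i(\pi_i-t)=\frac1t\,\mathbb E\big[|B|-Lt\,\big|\,Z_t\big].
$$

The law of total variance gives

$$
J=L(t\alpha-V_t)/t^2. \tag{7}
$$

Since $p_t(z)=p_t(z^{-i})\,r^i_{z^i}$, the function $\sigma$ differs by a function of $z^{-i}$ from

$$
\sigma_i:=\alpha\,\partial_t\log r^i_{z^i}
=\frac{1/K-r^i_{z^i}+\alpha^2\partial_tx^i_{\star,z^i}}{r^i_{z^i}}
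=\frac{\pi_i-t+\xi_i}{t}.
$$

By Eq. (6), $tJ=\sum_i\mathbb E[\sigma(\pi_i-t)]=\sum_i\mathbb E[\sigma_i(\pi_i-t)]$. Using Eq. (7) and $\langle(\pi-t)^2\rangle=t\alpha-D_t$, we obtain

$$
V_t=D_t-\langle\pi\xi\rangle=\langle\pi(1-\pi-\xi)\rangle. \tag{8}
$$

**Dissipation.** The function $\sigma p_t=\alpha\,\partial_tp_t$ also solves Eq. (5). Differentiate $J=\sum_z(\sigma p_t)^2/p_t$ and use that $A_i$ is self-adjoint for counting measure:

$$
-\alpha J'=\sum_i\mathbb E\big[\sigma^2-2\sigma A_i\sigma+A_i(\sigma^2)\big].
$$

The $i$-th bracket is unchanged when a function of $z^{-i}$ is added to $\sigma$, so we may replace $\sigma$ by $\sigma_i$. The cross term then has mean zero, because $\mathbb E[\sigma_i\mid Z_t^{-i}]=0$. By Eq. (6),

$$
-\alpha J'=\sum_i\mathbb E[(1+\pi_i/t)\sigma_i^2].
$$

Substituting Eq. (7) and multiplying by $t^3/L$ gives

$$
t\alpha+t\alpha V_t'-2\alpha V_t=\big\langle(t+\pi)(\pi-t+\xi)^2\big\rangle .
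$$

Add twice Eq. (8):

$$
t(\alpha V_t'+2V_t)=\big\langle(t+\pi)(\pi-t+\xi)^2+2\pi(1-\pi-\xi)-t\alpha\big\rangle .
$$

Expanding shows that the expression inside the brackets equals

$$
t\xi^2+t\pi(1-\pi)+\pi(1-\pi-\xi)^2+(1-t-t^2)(\pi-t)-2t^2\xi .
$$

The last two terms have mean zero. Since $\alpha V_t'+2V_t=\alpha^3(V_t/\alpha^2)'$, this proves Eq. (2). Dropping two nonnegative terms, integrating, and using $0\le V_t\le t\alpha$ proves Eq. (3). ∎

### B.2 Proof of Proposition 1

The quantity $LV_b$ is at most the mean squared error of any estimator of $|B|$ from $Z_b$.

**Part (a).** Let $n_Z=\#\{i:Z_b^i\notin C_i\}$. Then

$$
n_Z-(1-\omega)|B|=\sum_iB_i\big(\mathbf 1\{Z_b^i\notin C_i\}-(1-\omega)\big)+\sum_i(1-B_i)\mathbf 1\{X^i\notin C_i\}.
$$

Given $(X,B)$, the first sum is centered and has variance at most $\omega L$. The second has variance $b(1-b)\mathbb En_X+(1-b)^2\operatorname{Var}n_X$. The estimator $n_Z/(1-\omega)$, corrected for its mean bias, gives the claim.

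**Part (b).** Let $M$ be the largest number of agreements between $Z_b$ and a support sequence. Then

$$
0\le M-(L-|B|)\le\max_{x\in\operatorname{supp}p}\#\{i:B_i=1,\ Z_b^i=x^i\}.
$$

The right side is at least $m$ with probability at most $N\binom LmK^{-m}$. Use the estimator $L-M$ and the identity $\mathbb EY^2=\sum_{m\ge1}(2m-1)\Pr(Y\ge m)$ for nonnegative integer $Y$. ∎

### B.3 Proof of Theorem 2

For a single token with law $x$, the detection error is

$$
g_t(x)=t-\frac{t^2}{K^2}\sum_k\frac1{q_t(x)_k}.
$$

Conditioning on the context gives $D(t,s)=\frac1L\sum_i\mathbb E\,g_t(x_\star^i(Z_s,s))$.

**Removing the single-token contribution.** Apply Eq. (2) with $L=1$ and data law $x$. There $\xi=0$ and $V_t=D_t=g_t(x)$. Evaluate the resulting identity at $x=x_\star^i(Z_t,t)$ and average over $i$ and $Z_t$. The partial derivative of $D(t,s)$ in $t$, at $s=t$, is $D_t'-G_t$. Therefore

$$
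\alpha(D_t'-G_t)+2D_t=D_t+\tfrac1t\langle\pi(1-\pi)^2\rangle .
$$

Subtract this from Eq. (2). With $W_t=V_t-D_t$,

$$
G_t=-W_t'-\frac{2W_t}\alpha+\frac{\langle(1+\pi/t)\xi^2\rangle}\alpha-\frac{2\langle\pi(1-\pi)\xi\rangle}{t\alpha}. \tag{9}
$$

**Bounding the terms.** Since $\langle\xi\rangle=0$, Eq. (8) and Cauchy–Schwarz give

$$
|W_t|=|\langle(\pi-t)\xi\rangle|\le t^{3/2}\alpha^2\sqrt{\mathcal S_t}. \tag{10}
$$

Thus $|W_t|\le\frac18\sqrt{\mathcal S_t}$ and $2|W_t|/\alpha\le\frac12\sqrt{\mathcal S_t}$. As $\pi\le1$, the third term of Eq. (9) is at most $(1+t)t\alpha^2\mathcal S_t\le\frac14\mathcal S_t$. As $|\pi(1-\pi)-\frac18|\le\frac18$ and $\langle\xi\rangle=0$, the fourth has magnitude at most $\frac14\sqrt{\mathcal S_t}$. Integrating Eq. (9) proves Eq. (4).

**Comparison with the loss.** Let $c=(t\alpha/K)^2$. The Hessian of $g_t$ is diagonal, with entries $-2c/q_t(x)_k^3\le-2c$. Hence $g_t(x)+c\|x\|_2^2$ is concave. By the reverse martingale property and Jensen's inequality, $D(t,s)+c(1-R(s))$ is nondecreasing in $s$. Differentiating at $s=t$ gives $G_t\ge cR'(t)$. ∎

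### B.4 Proof of Theorem 3

For templates, write $\|\mu-\mu'\|=\frac1L\sum_i\|\mu^i-\mu'^i\|_1$. Let $f_t(z)=(x_\star^i(z,t))_{i\le L}$ be the template output by the oracle. We prove three lemmas.

**Lemma 1 (A flat loss produces decodable templates).** *A sequence satisfying condition 3 is equivalent to template mixtures such that, for each $b<t_\star$, $\operatorname{err}(b)\le e^{-\sqrt L}$ for all large $L$.*

*Proof.* Fix $0<a<c<b<t_\star$ and $\delta>0$. Put

$$
\gamma=\frac{b-a}{1-a},\qquad \varepsilon=\sqrt{K(R(b)-R(a))}\to0 .
$$

**One resampling round.** Let $Y=Z_a$. Let $T$ contain each position independently with probability $\gamma$, and obtain $Z$ from $Y$ by uniform replacement on $T$. Then $Z$ is a corruption of $X$ at time $b$. Define

$$
m^i=\mathbb E\big[X^i\,\big|\,T\setminus\{i\},\ Z^{-i},\ (Y^j)_{j\in T,\,j<i}\big].
$$

The vectors $f_b^i(Z)$, $m^i$ and $f_a^i(Y)$ are conditional expectations of $X^i$ on increasing $\sigma$-fields, the last generated by $(T\setminus\{i\},Z^{-i},Y^{-i})$. Orthogonality of martingale increments, Eq. (1), and $\|v\|_1\le\sqrt K\|v\|_2$ give

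$$
\mathbb E\|f_a(Y)-f_b(Z)\|\le\varepsilon,\qquad \mathbb E\|m-f_b(Z)\|\le\varepsilon. \tag{11}
$$

To sample $Y$ given $(T,Z)$, copy $Z$ outside $T$, and draw $Y^i\sim q_a(m^i)$ for $i\in T$ in increasing order. This is exact because the event $i\in T$ and the replacement token at $i$ are independent of $Y^i$ and of the variables defining $m^i$.

**Repeated resampling.** Start from $Y_0\sim p_a$ and set $\mu=f_a(Y_0)$. In round $k$, produce $(T_k,Z_k)$ from $Y_{k-1}$ as above. Then sample $Y_k$ given $(T_k,Z_k)$ by the sequential rule, with predictions $m_k$.

By induction, both $(Y_{k-1},T_k,Z_k)$ and $(Y_k,T_k,Z_k)$ have the law of $(Y,T,Z)$. Eq. (11) and the triangle inequality give

$$
\mathbb E\|f_b(Z_k)-\mu\|\le(2k-1)\varepsilon,\qquad \mathbb E\|m_k-\mu\|\le2k\varepsilon .
$$

Draw all the sets $T_k$ in advance. Alongside each draw from $q_a(m_k^i)$, make a shadow draw from $q_a(\mu^i)$, optimally coupled given the past. Conditional on $Y_0$ and the sets, the shadow draws are independent, since their conditional laws do not depend on earlier draws.

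After $n$ rounds, let $\tilde Y^i$ be the last shadow draw at position $i$, or a fresh draw from $q_a(\mu^i)$ if there was none. Given $\mu$, the sequence $\tilde Y$ has law $\bigotimes_iq_a(\mu^i)$, and

$$
\mathbb E\,d(Y_n,\tilde Y)\le(1-\gamma)^n+\sum_{k\le n}\tfrac12\mathbb E\|m_k-\mu\|\le(1-\gamma)^n+n^2\varepsilon .
$$

Let $n\to\infty$ slowly enough that $n^2\varepsilon\to0$. Corruption at time $a$ moves any law by at most $a$ in $\bar d$. Hence the mixture $\mathbb E\bigotimes_i\mu^i$ lies within $2a+o(1)$ of $p$.

Apply the replacements of round $n+1$ to $\tilde Y$ as well, obtaining $\tilde Z$. Given $\mu$, it has law $\bigotimes_iq_b(\mu^i)$, and

$$
\mathbb E\,d(Z_{n+1},\tilde Z)\to0,\qquad\mathbb E\|f_b(Z_{n+1})-\mu\|\to0. \tag{12}
$$

**Separating the templates.** Let $\Omega_\mu=\{z:\|f_b(z)-\mu\|\le\delta\}$, with the convention $d(z,\emptyset)=1$. By Eq. (12) and Markov's inequality, $\mathbb E\,d(\tilde Z,\Omega_\mu)\le\kappa^2$ for some positive $\kappa\to0$.

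Call a value of $\mu$ *good* if $\mathbb E[d(\tilde Z,\Omega_\mu)\mid\mu]\le\kappa$. Good values have total probability at least $1-\kappa$. Choose a maximal family $\mathcal N$ of good values at pairwise distances greater than $2\delta$. For large $L$, their regions $\Omega_\mu$ are nonempty and disjoint, so $|\mathcal N|\le K^L$.

Move each good value to a member of $\mathcal N$ within distance $2\delta$, and move the remaining values to an arbitrary member. This gives a template mixture with labels in $\mathcal N$, within $2a+\delta+o(1)$ of $p$.

**Decoding at time $c$.** Fix the true template $\mu\in\mathcal N$, and let the decoder observe $Y\sim\bigotimes_iq_c(\mu^i)$. It draws a set $T$ of density $\gamma'=(b-c)/(1-c)$ and replaces those tokens uniformly, obtaining $Z\sim\bigotimes_iq_b(\mu^i)$. For a constant $\theta\in(0,\frac12)$, it forms the list

$$
\Lambda=\{\mu'\in\mathcal N:d(Z,\Omega_{\mu'})\le\theta\}.
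$$

The regions are disjoint, so $|\Lambda|$ is at most the size of a Hamming ball, which is at most $e^{L\psi(\theta)}$. The function $d(\cdot,\Omega_\mu)$ has mean at most $\kappa$ and changes by at most $1/L$ per coordinate. Once $\kappa\le\theta/2$, McDiarmid's inequality gives $\Pr(\mu\notin\Lambda)\le e^{-L\theta^2/2}$.

The decoder outputs the member of $\Lambda$ under which the withheld tokens $(Y^i)_{i\in T}$ are most likely. Given $(T,Z)$, these tokens are independent with laws $q_c(\mu^i)$. By Markov's inequality for the square root of the likelihood ratio, a competitor $\mu'$ ties or beats $\mu$ with probability at most $\prod_{i\in T}\beta_i$, where

$$
\beta_i=\sum_k\sqrt{q_c(\mu^i)_k\,q_c(\mu'^i)_k}\le1-\frac{(1-c)^2}8\|\mu^i-\mu'^i\|_1^2 .
$$

Given $Z$, the events $i\in T$ are independent, each with probability at least $\gamma'/K$. Also $\sum_i\|\mu^i-\mu'^i\|_1^2\ge4\delta^2L$. Therefore

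$$
\mathbb E\Big[\prod_{i\in T}\beta_i\,\Big|\,Z\Big]
\le\exp\Big(-\frac{\gamma'}K\sum_i(1-\beta_i)\Big)\le e^{-2\lambda L},
\qquad \lambda=\frac{\gamma'(1-c)^2\delta^2}{4K}.
$$

The list depends only on $Z$. Choosing $\theta$ with $\psi(\theta)\le\lambda$ and taking a union bound gives

$$
\operatorname{err}(c)\le e^{-L\theta^2/2}+e^{-\lambda L}.
$$

**Diagonalization.** For $j\ge4$, take $a=t_\star/j$, $c=t_\star(1-2/j)$, $b=t_\star(1-1/j)$ and $\delta=1/j$. There are strictly increasing thresholds $L_j$ such that, for $L\ge L_j$, the construction lies within $4/j$ of $p^{(L)}$ and has $\operatorname{err}(c)\le e^{-\sqrt L}$. At length $L$, use the largest $j$ with $L_j\le L$. Since decoding error is nondecreasing in time, the lemma follows. ∎

**Lemma 2 (Decodable templates are insensitive).** *Every template mixture satisfies $\mathcal I_t\le L^2\operatorname{err}(t)/(t^3\alpha^2)$.*

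*Proof.* Fix $i$ and $z$. Put

$$
w_u=\Pr(U=u\mid Z_t^{-i}=z^{-i}),\qquad \ell_u=\partial_t\log\Pr(Z_t^{-i}=z^{-i}\mid U=u).
$$

Each $\ell_u$ is a sum of $L-1$ terms in $[-1/\alpha,1/t]$, so any two differ by at most $L/(t\alpha)$. We have $x_\star^i=\sum_uw_u\mu_u^i$ and $\partial_tw_u=w_u(\ell_u-\mathbb E_w\ell)$. Cauchy–Schwarz, followed by centering at the most likely label, gives

$$
\sum_{k:\,x^i_{\star,k}>0}\frac{(\partial_tx^i_{\star,k})^2}{x^i_{\star,k}}
\le\operatorname{Var}_w(\ell)\le\frac{L^2}{t^2\alpha^2}\big(1-\max_uw_u\big).
$$

The mean of $1-\max_uw_u$ is the optimal decoding error from $Z_t^{-i}$. It is at most $\operatorname{err}(t)/t$, because with probability $t$ the token $Z_t^i$ is independent noise. ∎

**Lemma 3 (Flatness survives edits).** *Condition 4 implies condition 3.*

*Proof.* Let $P$ and $Q$ be data laws with oracles $x[P]$ and $x[Q]$. By Eq. (5), $\alpha\frac d{dt}\mathrm{KL}(P_t\|Q_t)$ is a sum of directional derivatives toward the pairs $(A_iP_t,A_iQ_t)$. By joint convexity and the chain rule, the $i$-th is at most

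$$
\mathrm{KL}(A_iP_t\|A_iQ_t)-\mathrm{KL}(P_t\|Q_t)
=-\mathbb E_{P_t}\mathrm{KL}\big(q_t(x^i[P])\,\|\,q_t(x^i[Q])\big).
$$

Pinsker's inequality then gives

$$
\int_a^b\frac\alpha2\sum_i\mathbb E_{P_t}\|x^i[P]-x^i[Q]\|_1^2\,dt
\le\mathrm{KL}(P_a\|Q_a)-\mathrm{KL}(P_b\|Q_b). \tag{13}
$$

Couple $X\sim p$ with a sample $(U,\tilde X)$ of the mixture so that $\eta=\mathbb E\,d(X,\tilde X)\to0$. Corrupt both with the same noise. Let $P^u$ be the law of $X$ given $U=u$. We apply Eq. (13) twice with $P=P^u$, and average over $u$.

**Comparison with the template.** Take $Q=\bigotimes_i\mu_u^i$, whose oracle is $\mu_u$. The function $\phi=\log(P_a^u/Q_a)$ changes by at most $2\log(1+\rho_a)$ per coordinate, and

$$
\mathrm{KL}(P_a^u\|Q_a)\le\mathbb E_{P_a^u}\phi-\mathbb E_{Q_a}\phi .
$$

The averaged right side of Eq. (13) is therefore at most $2L\eta\log(1+\rho_a)=o(L)$.

**Comparison with the data.** Take $Q=p$. The averaged right side is $I(U;Z_a)-I(U;Z_b)\le H(U\mid Z_b)$. Apply Fano's inequality to the label and to each token. For large $L$,

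$$
H(U\mid Z_b)\le H(U\mid\tilde Z_b)+H(\tilde Z_b\mid Z_b)
\le\log2+\operatorname{err}(b)L\log K+L\psi(\eta)=o(L).
$$

Together, these comparisons show that

$$
F(t)=\frac1L\sum_i\mathbb E\|x_\star^i(Z_t,t)-\mu_U^i\|_1^2
$$

has vanishing integral over every compact subinterval of $(0,t_\star)$. Choose $a'\in[a/2,a]$ and $b'\in[b,(b+t_\star)/2]$ minimizing $F$ on those intervals. By Eq. (1),

$$
0\le R(b)-R(a)\le R(b')-R(a')\le2F(a')+2F(b')\to0. \qquad ∎
$$

**Completing the proof.** Condition 1 implies condition 2 because $\mathcal S_t\le\mathcal I_t$.

Assume condition 2 and work with its equivalent sequence. Choose $a'\in[a/2,a]$ and $b'\in[b,(b+t_\star)/2]$ minimizing $\mathcal S$ on those intervals. Both minima tend to zero, and so does $\int_{a'}^{b'}\sqrt{\mathcal S_t}\,dt$ by Cauchy–Schwarz. Theorem 2 on $[a',b']$ gives $R(b)-R(a)\to0$ for that sequence. Lemma 1 and the triangle inequality for $\bar d$ give condition 4.

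Condition 4 implies condition 3 by Lemma 3. Condition 3 implies condition 1 by Lemmas 1 and 2. ∎

### B.5 Proof of Theorem 4

Fix $j\ge3$. Put $b=1-1/j$, $m=j^7$ and $n=\lceil L/j\rceil$. Partition the vocabulary into $m$ classes of size at most $\omega K$, where $\omega=\lceil K/m\rceil/K\le2/m$ for large $L$.

**Storing the hashes.** Let $U$ list the classes of the first $L-n$ tokens. Assign an independent uniform codeword in $[K]^n$ to each of its at most $m^L$ values. Overwrite the last $n$ tokens with the codeword of $U$.

At time $b$, decode $U$ as the unique value whose codeword agrees with the corrupted suffix in at least $n/(2j)$ positions. By Hoeffding's inequality, the true codeword fails this test with probability at most $e^{-n/(2j^2)}$. Some other codeword passes with probability at most $m^L2^nK^{-n/(2j)}$, which is eventually below $e^{-n}$ because $K\to\infty$. Fix a codebook with error probability $o(1/L)$.

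**Counting the corruptions.** Given $U$, each token of the modified data lies in a known set of size $\omega K$. Use the estimator of Proposition 1(a) with the decoded sets, clipped to $[0,L]$. Its squared error is at most $L^2$ when decoding fails, so

$$
V_b\le\frac\omega{(1-\omega)^2}+o(1)\le\frac8m+o(1).
$$

By Eq. (3), the modified distribution satisfies $\int_{1/j}^{1-1/j}\mathcal S_s\,ds\le j^4V_b$.

**Passing to Fisher sensitivity.** Corrupt the modified distribution at time $\epsilon=1/j$, and take the result as the new data. If $x$ is the previous oracle, the new oracle is $q_\epsilon(x(z,s))$, where $s=\epsilon+(1-\epsilon)t$. For $t\le1-2/j$ we have $s\in[1/j,1-1/j]$, and

$$
\mathcal I_t^{\rm new}=(1-\epsilon)^3\Big\langle\sum_k\frac{(\partial_sx_k)^2}{x_k+1/\rho_\epsilon}\Big\rangle
\le(1-\epsilon)\frac{\rho_\epsilon}{\rho_s}\mathcal S_s\le(1-\epsilon)j^2\mathcal S_s .
$$

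Hence $\int_0^{1-2/j}\mathcal I_t^{\rm new}\,dt\le j^6V_b\le8/j+o(1)$. The new data lies within $2/j+o(1)$ of $p^{(L)}$. Diagonalizing over $j$ as in Lemma 1 finishes the proof. ∎

### B.6 Proof of Proposition 2

Let $\tau=-\log\alpha$, so that $\alpha\,\partial_t=\partial_\tau$. Given $\Theta$, the law of $Z_t$ depends only on $\Theta+\tau$. If $\varphi$ is the density of $\Theta$, differentiating the mixture gives

$$
\sigma=-\mathbb E\big[(\varphi'/\varphi)(\Theta)\mid Z_t\big].
$$

Jensen's inequality yields $J\le\int(\varphi')^2/\varphi=40/w^2=o(L)$. By Eq. (7), $V_t\to t\alpha$.

The oracle is $q_y(e_1)$, where $y=\mathbb E[1-e^{-\Theta}\mid Z_t^{-i}]\in(0,w]$. Thus $D_t\to g_t(e_1)=t\alpha/(K\alpha+t)$, and

$$
V_t-D_t\to\frac{(K-1)t\alpha^2}{K\alpha+t}.
$$

Eq. (10) gives the first claim.

For the second, put $v=(1-1/K)(\partial_ty)^2=\|\partial_tx_\star^i\|_2^2$. The sum defining $\mathcal S_t$ is at most $\rho_tv$. The $K-1$ tokens other than $e_1$ contribute $v/y\ge v/w$ to the sum defining $\mathcal I_t$. Averaging gives $\mathcal I_t\ge\mathcal S_t/(w\rho_t)$. ∎
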